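# The price of a strict saddle: sharp width bounds for the Embedding Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Embedding Principle places every critical point of a deep neural network (NN) in the loss landscape of every wider NN. Zhang et al. showed that tripling all hidden layers, with one negative copy of each neuron, produces a strict saddle unless a certain part of the Hessian vanishes. We determine exactly how much width this transition can require, and find that the negative copy is essential. For a tanh NN of depth $L$ and width $m$, we construct a spurious local minimum that remains a local minimum under every positive splitting until some layer has gained at least $m^{\lfloor (L-1)/2\rfloor}$ neurons. At an explicit threshold, a positive splitting makes it a strict saddle. This threshold matches a general upper bound in every layer. If negative copies are allowed, the tripling can be replaced by $2L-3$ added neurons, and a second example shows that no critical embedding can use fewer. Finally, we construct nondegenerate spurious minima that are "truly-bad", which answers a question of Zhang et al.

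## 1 Introduction

The loss landscape of an NN changes with its width, and a common explanation for the easy training of wide NNs is that added neurons turn local minima into saddles. Zhang, Li, Zhang, Luo and Xu [1] made this precise through *critical embeddings*, which map a narrow NN into a wider one while preserving its output, its features and its critical points. Their *general compatible embeddings* split many neurons at once and may couple the copies in adjacent layers.

One of these embeddings replaces every neuron by three copies with shares $(1,1,-1)$. It turns a critical point into a strict saddle whenever the residual part $H^{(2)}$ of the Hessian is nonzero. This raises three questions. How far can the tripling be reduced? Can the negative share be avoided? Are there nontrivial *truly-bad* critical points, which no critical embedding turns into strict saddles? The last question is posed in [1]. The second matters because standard methods of growing an NN divide a neuron into positive shares [2, 3].

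For two-layer NNs, one added neuron suffices whenever a splitting helps, with or without negative shares. Our main finding is that depth separates the two cases:

> *When a splitting can turn a local minimum into a strict saddle, $2L-3$ added neurons suffice. If all shares must be positive, exponentially many can be needed.*

The reason is that, under a perturbation of a split NN, the differences between copies are computed by a linear branching program whose nodes are the added neurons. The Hessian applies a quadratic form to the output of this program. With free signs, any output on which the form is *nonzero* gives negative curvature, and a sum of two monomials will do. With positive shares, the form must be *negative* on the output. We construct data for which this happens only on polynomials that need exponentially large programs.

Our results are as follows.

(i) For positive splittings we find the exact worst-case number of neurons to be added to each layer (Theorems 1 and 2). With ten inputs and eleven hidden layers of width ten, the fifth layer can need $10^6$ new neurons. In the same example, a single negative copy suffices.

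(ii) With free signs, it suffices to add one neuron to the last hidden layer and two to each other hidden layer. None of these numbers can be lowered, however much the other layers are widened (Theorems 1 and 3).

(iii) Truly-bad nondegenerate spurious minima exist in every tanh architecture with scalar output, and descent from them can be excluded up to any prescribed order (Theorem 4).

## 2 Related works

Fukumizu and Amari [4] studied when splitting a neuron of a two-layer NN gives a minimum or a saddle. This was extended to several copies [5, 6] and to one added neuron in a deep NN [7]. Ding, Li and Sun [8] recently gave a detailed classification for two-layer NNs. Our Lemma 2 extends the decomposition into means and deviations in [4, 5] to coupled splittings of all layers.

Liu, Wu and Wang [3] split neurons in several layers with positive shares. They show that the effects add up and that two copies of a neuron are optimal. Wu et al. [9] show that negative shares can escape points that are stable in this sense, and that four copies suffice. In both works, the next layer sees only a fixed weighted sum of the copies. The general compatible embeddings of [1] remove this restriction, and Theorem 2 shows that no bounded number of copies then suffices. We know of no earlier lower bound that grows with the depth for a nondegenerate minimum.

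Suboptimal local minima of arbitrarily wide NNs are constructed in [7, 10]. Our question is instead the width at which a given minimum first becomes unstable. Choosing labels to impose linear conditions on the residual is a device used in [10, 11].

We borrow three further tools. Bounding the size of a branching program by ranks of coefficient matrices is due to Nisan [12]. The quadratic form of Lemma 6 is modelled on Schmidt-number witnesses in quantum information [13]. Algebraic independence of neurons comes from Ax's theorem [14].

## 3 Preliminary

### 3.1 Deep neural networks

Write $[k]=\{1,\dots,k\}$. Consider a fully connected NN of depth $L\ge2$ with widths $m_0=d,m_1,\dots,m_{L-1},m_L=1$ and parameters $\theta=(W^{[l]},b^{[l]})_{l\in[L]}$:
$$f^{[0]}=x,\qquad h^{[l]}=W^{[l]}f^{[l-1]}+b^{[l]},\qquad f^{[l]}=\sigma(h^{[l]})\ \ (l<L),\qquad F=h^{[L]}.$$
For a hidden neuron, put
$$g_k^{[l]}=\sigma'(h_k^{[l]}),\qquad z_k^{[l]}=\partial F/\partial f_k^{[l]},\qquad e_k^{[l]}=z_k^{[l]}g_k^{[l]},\qquad \omega_k^{[l]}=z_k^{[l]}\sigma''(h_k^{[l]}).$$
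With $e^{[L]}_1=1$, backpropagation reads $z_s^{[l-1]}=\sum_kW^{[l]}_{ks}e_k^{[l]}$. All these quantities are functions of $x$. We drop layer superscripts when they are clear. Let
$$A_l=\operatorname{span}\{1,f_1^{[l]},\dots,f_{m_l}^{[l]}\}.$$

### 3.2 Loss function

For a data set $S$ of $n$ samples, let $\mathbb E_S$ be the sample mean and $R(\theta)=\mathbb E_S\,\ell(F(x),y)$. The *residual functional* at $\theta$ sends a function $P$ to
$$\mu(P)=\mathbb E_S\big[\partial_F\ell(F(x),y)\,P(x)\big].$$

### 3.3 Hessian

Let $v=(V^{[l]},c^{[l]})_l$ be a direction, and let dots denote derivatives along $\theta+tv$ at $t=0$. The functions $u^{[l]}=\dot h^{[l]}$ satisfy
$$u_k^{[l]}=c_k^{[l]}+\sum_sV^{[l]}_{ks}f_s^{[l-1]}+\sum_sW^{[l]}_{ks}g_s^{[l-1]}u_s^{[l-1]}.\tag{1}$$
Here and below, terms containing $g^{[0]}$ are absent. Differentiating once more, multiplying by $e^{[l]}_k$ and summing gives
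$$\ddot F=\sum_{l=1}^{L-1}\sum_k\omega_k^{[l]}(u_k^{[l]})^2+2\sum_{l=2}^{L}\sum_{k,s}e_k^{[l]}V^{[l]}_{ks}g_s^{[l-1]}u_s^{[l-1]}.\tag{2}$$
The gradient and the Hessian $H$ of $R$ are given by
$$v^\top\nabla R=\mu(\dot F),\qquad v^\top Hv=\mathbb E_S[\partial_F^2\ell\cdot\dot F^2]+\mu(\ddot F).\tag{3}$$
As in [1], $H^{(2)}$ is the matrix of the form $\mu(\ddot F)$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. A *nondegenerate spurious minimum* is a critical point with $H\succ0$ that is not a global minimum of its own architecture.

### 3.4 Assumptions and conventions of notations

The loss and the activation are $C^2$, and $\sigma$ is not constant. A tilde marks quantities of a wider NN, whose hidden widths are $m_l+K_l$. We call $K=(K_1,\dots,K_{L-1})$ the *widening* and compare widenings entrywise.

A wide parameter $\tilde\theta$ is *faithful* to $\theta$ if $\tilde F=F$ and $\tilde A_l=A_l$ for all hidden layers. A *critical embedding* is an injective affine map $T$ such that $T(\theta)$ is always faithful to $\theta$, and which preserves critical points for all data and losses. We let $T$ depend on $\sigma$, as the bias conditions for null neurons in [1] do. Our lower bounds therefore also cover embeddings that must work for all activations at once.

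Our two thresholds are
$$K^{\pm}=(2,\dots,2,1),\qquad K^+=(m_1\kappa_1,\dots,m_{L-2}\kappa_{L-2},1),$$
where, with empty products equal to $1$,
$$\kappa_l=\min\{D_l,\ m_{l+1}\cdots m_{L-2}\},\qquad D_1=d+1,\qquad D_{l+1}=1+m_l+m_lD_l.$$
The entries of $K^\pm$ sum to $2L-3$. If all hidden widths equal $m$, then $K^+_l\ge m^{\min(l,\,L-1-l)}$.

## 4 Hessian of embedded critical points

All proofs are given in Appendix A.

### 4.1 Replicas and splittings

**Definition 1 (Replica).** Partition each wide hidden layer into classes $C_0^{[l]},\dots,C_{m_l}^{[l]}$, of which only $C_0^{[l]}$ may be empty. Inputs and the output form singleton classes. Set $W_{0s}=W_{k0}=0$. We call $\tilde\theta$ a *replica* of $\theta$ if, for all $l\in[L]$ and $i\in C_k^{[l]}$,
$$\sum_{j\in C_s^{[l-1]}}\tilde W_{ij}^{[l]}=W^{[l]}_{ks}\qquad(s\ge1),\tag{F}$$
and $\tilde h_i^{[l]}=h_k^{[l]}$ when $k\ge1$. Members of $C_k$ with $k\ge1$ are *copies* of neuron $k$. Members of $C_0$ are *null* neurons.

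By (F), null neurons are constant, and the condition $\tilde h_i=h_k$ only fixes the biases of the copies. Every replica is faithful.

**Definition 2 (Compatible replica, positive splitting).** A replica is *compatible* if there are *shares* $\beta_i$, zero on null neurons and summing to $1$ on every other class, such that
$$\sum_{i\in C_k^{[l]}}\beta_i\tilde W^{[l]}_{ij}=\beta_jW^{[l]}_{ks}\qquad(l\ge2,\ k\ge1,\ s\ge0,\ j\in C_s^{[l-1]}).\tag{B}$$
It is a *positive splitting* if it has no null neurons and all shares are positive.

**Remark 1.** Conditions (F) and (B) are the forward and backward conditions of [1], written for the weights instead of the multipliers $\alpha_{ij}=\tilde W_{ij}/W_{ks}$. So every general compatible embedding produces compatible replicas. Those with positive multipliers and no null neurons produce positive splittings. Conversely, if no weight of $\theta$ vanishes, every positive splitting comes from a general compatible embedding.

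### 4.2 Deviations and programs

Put $g_0^{[l]}=1$ and define the *path spaces*
$$\Phi_1=\Psi_1=A_0,\qquad \Phi_{l+1}=A_l+\sum_{s\ge0}g_s^{[l]}\Phi_l,\qquad \Psi_{l+1}=A_l+\sum_{s\ge1}g_s^{[l]}\Psi_l.$$
Then $\Psi_l\subset\Phi_l$ and $\dim\Psi_l\le D_l$. Backpropagation gives $e_k^{[l]}\Phi_l\subset\Phi_L$.

Given a replica and a wide direction $v$, define the *deviation spaces*
$$E_k^{[l]}=\operatorname{span}\{\tilde u_i-\tilde u_{i'}:i,i'\in C^{[l]}_k\}\ \ (k\ge1),\qquad E_0^{[l]}=\operatorname{span}\{\tilde u_i:i\in C_0^{[l]}\}.$$

**Lemma 1.** *At any replica, $\tilde u_i^{[l]}\in\Phi_l$, and $\tilde u_i^{[l]}\in\Psi_l$ if there are no null neurons. Moreover, $\dim E_k^{[l]}\le|C_k^{[l]}|-1$ for $k\ge1$, $\ \sum_{k\ge0}\dim E_k^{[l]}\le K_l$, and*
$$E_k^{[l]}\subset A_{l-1}+\sum_{s\ge0}g_s^{[l-1]}E_s^{[l-1]}.\tag{4}$$

**Lemma 2.** *Let $\tilde\theta$ be a compatible replica and $v$ a wide direction. There is a narrow direction $\bar v$ whose functions (1) are $u_k=\sum_{i\in C_k}\beta_i\tilde u_i$. With $u_0=0$, put*
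$$\phi_i=\tilde u_i-u_k\in E_k\quad(i\in C_k),\qquad \chi_k=\sum_{i\in C_k}\sum_j\beta_iV_{ij}\tilde g_j\phi_j .$$
*Then*
$$v^\top\tilde Hv=\bar v^\top H\bar v+\sum_{l=1}^{L-1}\sum_{k\ge1}\sum_{i\in C_k^{[l]}}\beta_i\,\mu(\omega_k^{[l]}\phi_i^2)+2\sum_{l=2}^L\sum_{k\ge1}\mu(e_k^{[l]}\chi_k^{[l]}).\tag{5}$$
*Furthermore, $\tilde\theta=T(\theta)$ for a critical embedding $T$, which is independent of $\sigma$ if there are no null neurons.*

The next definition and lemma show that every recursion of the form (4) can be realized.

**Definition 3 (Program).** A *program* consists of finite sets of nodes $J_1,\dots,J_{L-1}$, with $J_0=J_L=\emptyset$. Each node $a\in J_l$ has a parent $s(a)\in\{0,\dots,m_l\}$ and a function
$$\psi_a=\pi_a+\sum_{a'\in J_{l-1}}\Gamma_{aa'}\,g^{[l-1]}_{s(a')}\psi_{a'},\qquad \pi_a\in A_{l-1},\quad \Gamma_{aa'}\in\mathbb R .$$

A program remains a program if we add nodes with $\psi_a=0$. We may also multiply all functions of one layer by a nonzero constant, rescaling $\pi$ and $\Gamma$ accordingly.

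**Lemma 3.** *Fix a program and real numbers $\beta_a$ for its nodes with nonzero parent. There is a compatible replica whose added neurons are the nodes, with these shares, such that:*

*(i) for some direction $v$,*
$$v^\top\tilde Hv=\sum_{l=1}^{L-1}\sum_{k\ge1}\mu\Bigg(\omega_k^{[l]}\bigg[\sum_{a\in J_l,\,s(a)=k}\beta_a\psi_a^2-\Big(\sum_{a\in J_l,\,s(a)=k}\beta_a\psi_a\Big)^2\bigg]\Bigg);\tag{6}$$

*(ii) if $\mu(e_k^{[l+1]}g^{[l]}_{s(a)}\psi_a)\ne0$ for some $k$ and $a\in J_l$, then $\tilde H$ has a negative eigenvalue.*

*The replica and the direction in (i) do not depend on the data. As $\Gamma\to0$, the weight from $j\in C_s$ to $i\in C_k$ tends to $\beta_jW_{ks}$.*

### 4.3 Upper bounds

**Theorem 1.** *Let $\theta$ be a critical point, for any data, loss and activation.*

*(a) Suppose that $H^{(2)}\neq0$, or that some compatible replica of $\theta$ is a strict saddle. Then for every $K\ge K^\pm$, some compatible replica with widening $K$ is a strict saddle.*

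*(b) Suppose that some positive splitting of $\theta$ is a strict saddle. Then for every $K\ge K^+$, some positive splitting with widening $K$ is a strict saddle.*

Part (a) replaces the $2\sum_lm_l$ added neurons of [1] by $2L-3$. We now show that both parts are optimal in every layer.

## 5 Lower bounds

### 5.1 Generic tanh networks

In this section $\sigma=\tanh$, $\ell=\frac12(F-y)^2$, and $\theta$ is *generic*, meaning that its weights are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

**Lemma 4.** *Consider any tanh NN in which each of $W^{[1]},\dots,W^{[l]}$ has rows linearly independent over $\mathbb Q$. Then the inputs and the neurons of the hidden layers $1,\dots,l$ are algebraically independent over $\mathbb R$.*

We may therefore treat all inputs and hidden neurons as independent variables of a polynomial ring. In this ring,
$$g_k=1-f_k^2,\qquad \omega_k=2z_k(f_k^3-f_k).$$
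We record three consequences.

**(P1)** Elements of $\Phi_l$ involve only layers below $l$. They are affine in $x$ and have degree at most $2$ in each hidden layer. The functions $z_k^{[l]}$, and $\tilde z_i^{[l]}$ at any replica, involve only layers above $l$ and have degree at most $2$ in each.

**(P2)** For $\phi\in\Phi_{l+1}$ and $s\ge1$, let $\partial_s\phi\in\Phi_l$ be minus the coefficient of $(f_s^{[l]})^2$. This is the factor multiplying $g_s^{[l]}$ in the definition of $\Phi_{l+1}$. Hence the sum defining $\Psi_{l+1}$ is direct, $\dim\Psi_l=D_l$, and $(\partial_s)_s:\Psi_{l+1}\to\Psi_l^{m_l}$ is onto. By (4), $\partial_sE_k^{[l+1]}\subset E_s^{[l]}$.

**(P3)** In the narrow NN, $\partial_su_k^{[l+1]}=W^{[l+1]}_{ks}u_s^{[l]}$. Thus $\dot F=0$ forces every $u_k^{[l]}$ to vanish, and then $v=0$ by (1). In particular, $e_k=\partial F/\partial b_k$ and $z_k$ are nonzero.

Let $\mathcal P_0$ be the space of polynomials of degree at most $4$ in each of the layers $0,\dots,L-1$. By (P1) and (2), it contains $\Phi_L$, all products in $\omega_k^{[l]}\Phi_l\Phi_l$, and $\ddot{\tilde F}$ at every replica.

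**Lemma 5.** *Let $\mathcal P\supset\mathcal P_0$ be a finite-dimensional space of polynomials. There are $n=\dim\mathcal P+1$ inputs for which $\mathbb E_SP^2$ is positive definite on $\mathcal P$ and the following holds. For every linear functional $\Lambda$ on $\mathcal P$ that vanishes on $\Phi_L$, and every sufficiently small $\varepsilon>0$, there are labels such that:*

*(i) $\mu=\varepsilon\Lambda$ on $\mathcal P$;*

*(ii) $\theta$ is a nondegenerate spurious minimum;*

*(iii) every replica of $\theta$ is a critical point.*

Theorems 2 and 3 use $\mathcal P=\mathcal P_0$, so their data sets have $1+\prod_{l=0}^{L-1}\binom{m_l+4}{4}$ samples.

### 5.2 Exponential cost of positive splittings

**Theorem 2.** *Let $L\ge3$ and let $\theta$ be generic. There is a data set for which $\theta$ is a nondegenerate spurious minimum and the following hold.*

*(i) If $K\not\ge K^+$, every positive splitting with widening $K$ is a local minimum of the wide NN. Every compatible replica with widening $K$ and nonnegative shares, null neurons allowed, has a positive semidefinite Hessian.*

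*(ii) If $K\ge K^+$, some positive splitting with widening $K$ is a strict saddle. It can be chosen with all multipliers $\alpha_{ij}$ positive.*

*(iii) Splitting any single hidden neuron into shares $1-\beta$ and $\beta$, with $\beta\notin[0,1]$, gives a strict saddle.*

The proof needs a quadratic form that is positive on the outputs of all small programs but not on all outputs. For $\phi\in\Phi_{L-1}$, $l\in[L-2]$ and $s\in[m_l]$, define
$$\operatorname{rk}_{l,s}(\phi)=\dim\operatorname{span}\{\partial_s\partial_{s_{l+1}}\cdots\partial_{s_{L-2}}\phi:\ s_j\in[m_j]\},$$
$$Z=\{\phi\in\Phi_{L-1}:\ \operatorname{rk}_{l,s}(\phi)<\kappa_l\text{ for some }l,s\}.$$

**Lemma 6.** *There are $\psi\in\Psi_{L-1}$ and a linear functional $\lambda$ on polynomials such that $\lambda(\psi^2)<0$, while $\lambda(\phi^2)>0$ for every nonzero $\phi\in Z$.*

**Remark 2.** A sample size exponential in the depth is unavoidable in Theorem 2. The Hessian depends only on values at the training inputs, so the proof of Theorem 1(b) may treat functions as vectors in $\mathbb R^n$. This replaces $\kappa_l$ by $\min(\kappa_l,n)$.

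### 5.3 Exact cost of arbitrary critical embeddings

**Theorem 3.** *Let $m_l\ge2$ for $l\in[L-2]$ and let $\theta$ be generic. There is a data set for which $\theta$ is a nondegenerate spurious minimum with $H^{(2)}\ne0$, and every faithful parameter with widening $K\not\ge K^\pm$ is a critical point with positive semidefinite Hessian. Consequently, some critical embedding with widening $K$ maps $\theta$ to a strict saddle if and only if $K\ge K^\pm$.*

This covers all critical embeddings, whether or not they are general compatible. The following lemma reduces them to replicas.

**Lemma 7.** *Every parameter faithful to a generic $\theta$ becomes a replica after sign changes of hidden neurons.*

A sign change negates the incoming weights, the bias and the outgoing weights of a neuron. It is an orthogonal symmetry of the loss.

### 5.4 "Truly-bad" critical points

**Theorem 4.** *Let $\theta$ be generic and $r\ge2$. There is a data set for which $\theta$ is a nondegenerate spurious minimum and every faithful parameter $\tilde\theta$, of any width, satisfies*
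$$R(\tilde\theta+v)\ge R(\theta)-O(\|v\|^{r+1})\qquad(v\to0).$$
*The implied constant may depend on $\tilde\theta$. In particular, $\theta$ is truly-bad.*

## 6 Conclusion and discussion

We have determined the worst-case width of the transition to a strict saddle studied in [1]. The three-fold embedding can be reduced to $2L-3$ added neurons and no further. Its negative share can be avoided, when this is possible at all, only at a worst-case cost exponential in the depth. Some hypothesis such as $H^{(2)}\neq0$ is needed even for nondegenerate spurious minima.

Theorem 2 also shows that stability under positive splitting cannot be tested a few neurons at a time. Its minimum survives every positive splitting below the threshold, and it is destroyed only by a coupled splitting of all hidden layers.

These are worst-case statements. Our residuals satisfy many linear equations, so the examples do not describe typical data. The lower bounds use tanh and the square loss. It remains open which other activations attain the same thresholds.

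## Appendix A Theoretical details

### Proof of Lemma 1

In the wide NN, $\tilde f_j=f_s$ and $\tilde g_j=g_s$ for $j\in C_s$ with $s\ge1$, and both are constant for null $j$. The first claim follows from (1) by induction. The dimension bounds follow by counting generators.

For (4), subtract the equations (1) for two copies $i,i'$ of one neuron. By (F), the coefficients $\tilde W_{ij}-\tilde W_{i'j}$ sum to zero on each $C_s$ with $s\ge1$. So that class contributes an element of $g_sE_s$ to the last sum in (1). The class $C_0$ contributes an element of $E_0$, and the remaining terms lie in $A_{l-1}$. For a null neuron $i$, the row $\tilde W_{ij}$ itself has these zero sums, and the same argument applies. ∎

### Proof of Lemma 2

We first show that $\tilde e_i=\beta_ie_k$ and $\tilde\omega_i=\beta_i\omega_k$ for copies, and that both vanish for null neurons. We use downward induction from $\tilde e^{[L]}_1=1$. For $j\in C_s$, condition (B) gives
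$$\tilde z_j=\sum_{k\ge1}e_k\sum_{i\in C_k}\beta_i\tilde W_{ij}=\beta_j\sum_{k\ge1}W_{ks}e_k .$$
This equals $\beta_jz_s$ if $s\ge1$ and $0$ if $s=0$, as required.

Define $\bar v$ by
$$\bar V_{ks}=\sum_{i\in C_k}\sum_{j\in C_s}\beta_iV_{ij},\qquad \bar c_k=\sum_{i\in C_k}\beta_i\Big(c_i+\sum_{j\in C_0}V_{ij}\tilde f_j\Big).$$
Multiply the wide equation (1) by $\beta_i$, sum over $C_k$, and use (B). The averages $\sum_{i\in C_k}\beta_i\tilde u_i$ then satisfy the narrow recursion (1) for $\bar v$, so they equal $u_k$. In particular, $\dot{\tilde F}=\dot F$.

Since $\sum_{i\in C_k}\beta_i\phi_i=0$, we have
$$\sum_{i\in C_k}\beta_i\tilde u_i^2=u_k^2+\sum_{i\in C_k}\beta_i\phi_i^2 .$$
By the definitions of $\bar V$ and $\chi_k$,
$$\sum_{i\in C_k}\sum_j\beta_iV_{ij}\tilde g_j\tilde u_j=\sum_{s\ge1}\bar V_{ks}g_su_s+\chi_k.$$
Substituting both identities into (2) and (3) gives (5).

For a narrow increment $(\delta W,\delta b)$, define $T(\theta+(\delta W,\delta b))$ as follows. Add $\beta_j\,\delta W_{ks}$ to $\tilde W_{ij}$ and $\delta b_k$ to $\tilde b_i$, for $i\in C_k$, $j\in C_s$ and $k,s\ge1$. This map is affine and injective. It preserves (F), (B) and the values of the null neurons, so it sends every parameter to a compatible replica of that parameter. It preserves critical points because $\dot{\tilde F}=\dot F$. Without null neurons, the replica conditions do not involve $\sigma$. ∎

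### Proof of Lemma 3

Put each node $a$ in the class of its parent. Give the original neuron $k$ the share $1-\sum_{s(a)=k}\beta_a$. Fix $t_*$ with $\sigma'(t_*)\neq0$. Writing $\mathbf 1$ for indicator vectors, set
$$p_a=\mathbf 1_a-\beta_a\mathbf 1_{C_k},\qquad q_a=\mathbf 1_a-\mathbf 1_k\qquad\text{if }s(a)=k\ge1,$$
$$p_a=\mathbf 1_a,\qquad q_a=\mathbf 1_a/\sigma'(t_*)\qquad\text{if }s(a)=0.$$
On every non-null class, $q_a$ has sum zero and $p_a$ has $\beta$-weighted sum zero. Hence the weights
$$\tilde W^{[l]}=(\beta_jW^{[l]}_{ks})_{i\in C_k,\,j\in C_s}+\sum_{a\in J_l}\sum_{a'\in J_{l-1}}\Gamma_{aa'}\,p_aq_{a'}^\top\tag{7}$$
satisfy (F) and (B). Choose the biases layer by layer so that copies have the required preactivations and null neurons have preactivation $t_*$.

(i) Write $\pi_a=\rho_a^\top\tilde f^{[l-1]}+\gamma_a$, and take $V^{[l]}=\sum_ap_a\rho_a^\top$ and $c^{[l]}=\sum_a\gamma_ap_a$. We claim that
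$$\tilde u^{[l]}=\sum_{a\in J_l}p_a\psi_a .$$
This is clear for $l=1$. Suppose it holds for $l-1$. Then the first matrix in (7) annihilates the entrywise product $\tilde g\circ\tilde u$ of that layer, and $q_{a'}^\top(\tilde g\circ\tilde u)=g_{s(a')}\psi_{a'}$. So (1) gives the claim for $l$.

The zero weighted sums of the $p_a$ give $\bar v=0$, $\chi_k=0$ and $\phi_i=\tilde u_i$. In a class $C_k$ with $k\ge1$, write $\bar\psi=\sum_{s(a)=k}\beta_a\psi_a$. The original neuron has deviation $-\bar\psi$, and node $a$ has deviation $\psi_a-\bar\psi$. Thus (5) becomes (6).

(ii) The function $q_a^\top\tilde f^{[l]}$ is constant. Add $\tau\mathbf 1_{C_k}q_a^\top$ to $V^{[l+1]}$, and subtract $\tau(q_a^\top\tilde f^{[l]})\mathbf 1_{C_k}$ from $c^{[l+1]}$. This changes neither $\tilde u$ nor $\bar v$, and it makes $\chi_k^{[l+1]}=\tau g_{s(a)}\psi_a$. So (5) is a nonconstant affine function of $\tau$ and takes negative values. ∎

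### Proof of Theorem 1

We construct programs and pad them to size $K$ with zero functions of parent $1$. In part (b), all parents will be nonzero, and we take equal shares within each class. The resulting replicas are critical points by Lemma 2.

If $H$ has a negative eigenvalue, any compatible replica works, because $R\circ T=R$ with $T$ affine. So assume $H\succeq0$.

Call a product $\pi\, g^{[j]}_{s_j}\cdots g^{[l-1]}_{s_{l-1}}$, with $\pi\in A_{j-1}$ and $1\le j\le l$, a *path function*. Path functions span $\Phi_l$, and those with all $s_i\ge1$ span $\Psi_l$. The partial products of a path function form a program with at most one node per layer.

By hypothesis, some term in one of the two sums of (5) is negative, or, when $H^{(2)}\ne0$, $\mu$ is nonzero on some term of (2). By Lemma 1, one of the following cases occurs.

*Case 1: $\mu(e_k^{[l+1]}g_s^{[l]}\psi)\ne0$ for a path function $\psi\in\Phi_l$.* In part (b), $s$ and all indices of the path are nonzero. Use the program of $\psi$, give its last node the parent $s$, and apply Lemma 3(ii).

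*Case 2: the form $B(\phi,\phi')=\mu(\omega_k^{[l]}\phi\phi')$ is nonzero on $\Phi_l$. In part (b), moreover, $B(\psi,\psi)<0$ for some $\psi\in\Psi_l$.* We build a program whose only node in layer $l$, before padding, has parent $k$, function $\psi$ and share $\beta$.

For (a), choose path functions with $B(\phi,\phi')\ne0$. One of $\psi=\phi\pm\phi'$ has $B(\psi,\psi)\neq0$. It is computed with at most two nodes in each lower layer. Choose $\beta\in\{\frac12,-1\}$ so that $\beta(1-\beta)B(\psi,\psi)<0$.

For (b), construct the layers downward. Given $J_{j+1}$, write each of its functions as $\pi_a+\sum_{s\ge1}g_s^{[j]}\psi_{a,s}$ with $\psi_{a,s}\in\Psi_j$. For each $s$, take a basis of $\operatorname{span}\{\psi_{a,s}\}_a$ as the nodes with parent $s$. By induction, $|J_{j+1}|\le m_{j+1}\cdots m_{l-1}$. So each parent has at most $\min(D_j,|J_{j+1}|)\le\kappa_j$ nodes, and the program fits within $K^+$. Since $0<\beta<1$, again $\beta(1-\beta)B(\psi,\psi)<0$.

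In both parts, multiply the functions of all layers below $l$ by $t\neq0$. Then (6) equals $\beta(1-\beta)B(\psi,\psi)+O(t^2)$, which is negative for small $t$. ∎

### Proof of Lemma 4

We use Ax's theorem [14, Theorem 3] in the following form. If $y_1,\dots,y_N$ are real-analytic functions on $\mathbb R^d$ that are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\operatorname{rank}(\partial y_i/\partial x_j).$$

We argue by induction on $l$, the case $l=0$ being trivial. Let $M=m_1+\dots+m_l$, and pick a real $\gamma$ outside the $\mathbb Q$-span of the entries of $W^{[1]}$. Consider the $d+M$ functions $\gamma x_i$ and $2h_k^{[j]}$, $j\le l$.

By the induction hypothesis, the constant $1$, the inputs and the neurons below layer $l$ are linearly independent. So a rational relation modulo constants among our functions splits into one relation per layer. Each of these is trivial, by the assumption on the rows and the choice of $\gamma$. The Jacobian has rank $d$, so Ax's bound is $M+2d$.

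Since $e^{2h}=(1+f)/(1-f)$, all these functions and their exponentials lie in the field generated by the $M+2d$ functions $x_i$, $e^{\gamma x_i}$ and $f_k^{[j]}$. These generators are therefore algebraically independent. ∎

### Proof of Lemma 5

Obtain $\hat\theta$ from $\theta$ by replacing the first row of $W^{[L-1]}$ with a vector outside the $\mathbb Q$-span of its rows. Apply Lemma 4 to the NN that contains both the old neurons and the new one. It shows that $\Delta=F_{\hat\theta}-F$ does not belong to $\mathcal P$.

Point evaluations span the dual of $\mathcal P\oplus\mathbb R\Delta$. Choose $n$ inputs whose evaluations form a basis of this dual. Then $\mathbb E_SP^2$ is positive definite on $\mathcal P\oplus\mathbb R\Delta$. Since $\mu(P)=\mathbb E_S[(F-y)P]$, the labels can be chosen to make $\mu$ any prescribed functional on that space. Take $\mu=\varepsilon\Lambda$ on $\mathcal P$ and $\mu(\Delta)=-\mathbb E_S\Delta^2$.

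At every replica, including $\theta$ itself, $\dot{\tilde F}\in\Phi_L$. So the gradient vanishes. At $\theta$,
$$v^\top Hv=\mathbb E_S\dot F^2+\varepsilon\Lambda(\ddot F).$$
The first term is positive definite in $v$ by (P3), so $H\succ0$ for small $\varepsilon$. Finally,
$$R(\hat\theta)-R(\theta)=\mu(\Delta)+\tfrac12\mathbb E_S\Delta^2<0.\qquad∎$$

### Proof of Lemma 6

Let $\xi=f_1^{[L-2]}$. Choose $\psi\in\Psi_{L-1}$ such that $\psi\notin Z$, $\psi$ involves $x_1$, and the monomial $\xi$ has a nonzero coefficient in $\psi$. To see that this is possible, fix $l$ and $s$. By (P2), the polynomials $\partial_s\partial_{s_{l+1}}\cdots\partial_{s_{L-2}}\psi$ can be any $m_{l+1}\cdots m_{L-2}$ elements of the $D_l$-dimensional space $\Psi_l$. So $\operatorname{rk}_{l,s}(\psi)\ge\kappa_l$ is a nonempty Zariski-open condition. The other two conditions are also nonempty and Zariski-open, so all can be met together.

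We claim that if $\phi\in\Phi_{L-1}$ vanishes at all real zeros of $\psi$, then $\phi\in\mathbb R\psi$. Here the variables range independently over $\mathbb R$.

Write $\phi=\phi^0+x_1\phi^1$ and $\psi=\psi^0+x_1\psi^1$, with coefficients free of $x_1$. Substituting $x_1=-\psi^0/\psi^1$ where $\psi^1\neq0$ gives the polynomial identity
$$\phi^0\psi^1=\phi^1\psi^0.\tag{8}$$
In an element of $\Phi_{L-1}$, the only possible monomial that is odd in $\xi$ is $\xi$ itself. Let $c_\phi$ and $c_\psi\ne0$ be its coefficients in $\phi$ and $\psi$. The part of (8) that is odd in $\xi$ gives $c_\phi\psi^1=c_\psi\phi^1$. Together with (8) and $\psi^1\ne0$, this yields $\phi=(c_\phi/c_\psi)\psi$, as claimed.

Since $\Phi_{L-1}$ is finite-dimensional, finitely many zeros $\zeta_1,\dots,\zeta_N$ of $\psi$ already force $\phi\in\mathbb R\psi$. The set $Z$ is a closed cone that meets $\mathbb R\psi$ only at $0$. Hence $\sum_i\phi(\zeta_i)^2$ has a positive minimum on the unit sphere of $Z$. Choose $\zeta_0$ with $\psi(\zeta_0)\ne0$. For small $\delta>0$, the functional
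$$\lambda(P)=\sum_{i=1}^NP(\zeta_i)-\delta P(\zeta_0)$$
has both required properties. ∎

### Proof of Theorem 2

*Step 1: the data.* Let $Q_l=\operatorname{span}(\Phi_l\Phi_l)$. We claim that the sum
$$\Phi_L+\sum_{l=1}^{L-1}\sum_{k\ge1}\omega_k^{[l]}Q_l$$
is direct. Suppose that $\phi+\sum\omega_k^{[l]}P_{l,k}=0$ with some $P_{l,k}\ne0$, and take such a pair with $l$ maximal. By (P1), the coefficient of $(f_k^{[l]})^3$ in this relation is $2z_k^{[l]}P_{l,k}$. It is nonzero by (P3), a contradiction.

Take $\psi$ and $\lambda$ from Lemma 6. Let $\nu(P)$ be the integral of $P$ over the unit cube in the independent variables. For $\eta>0$, directness provides a functional $\Lambda$ on $\mathcal P_0$ that vanishes on $\Phi_L$ and satisfies, for $P\in Q_l$,
$$\Lambda(\omega_k^{[l]}P)=\begin{cases}\lambda(P),&(l,k)=(L-1,1),\\ \eta\,\nu(P),&\text{otherwise.}\end{cases}$$
We fix $\eta$ in Step 2, and then take $\varepsilon$ and the data from Lemma 5.

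*Step 2: part (ii).* The proof of Theorem 1(b) gives a program of size $K^+$ whose node in layer $L-1$ has parent $1$ and function $\psi$. Take equal shares within each class. Multiplying the functions of each layer $l$ by $t^l$ multiplies $\Gamma$ by $t$. Fix $t>0$ so small that every weight in (7) has the sign of the corresponding $W_{ks}$. Then (6) equals
$$\varepsilon\big(\tfrac14t^{2(L-1)}\lambda(\psi^2)+\eta\,C\big),$$
with $C$ independent of $\eta$ and $\varepsilon$. Fix $\eta$ so that this is negative.

For larger $K$, repeatedly split neurons of this replica into equal halves. This preserves (F), (B), positivity and the existence of a negative eigenvalue.

*Step 3: part (iii).* Use the program with a single node, whose function is $1$. Then (6) equals $\beta(1-\beta)\mu(\omega_k^{[l]})$. Since $1\in Z$, we have $\mu(\omega_k^{[l]})>0$ for every hidden neuron. So (6) is negative when $\beta\notin[0,1]$.

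*Step 4: the Hessian in part (i).* Consider a compatible replica with $K\not\ge K^+$ and any direction $v$. We claim that $E_1^{[L-1]}\subset Z$.

If $K_{L-1}=0$, this space is zero. Otherwise $K_l<m_l\kappa_l$ for some $l\le L-2$, so $\dim E_s^{[l]}<\kappa_l$ for some $s\ge1$. By (P2), for every $\phi\in E_1^{[L-1]}$, all the polynomials defining $\operatorname{rk}_{l,s}(\phi)$ lie in $E_s^{[l]}$. This proves the claim.

The last sum in (5) vanishes, because $e_k^{[l]}\chi_k^{[l]}\in\Phi_L$. Therefore
$$v^\top\tilde Hv=\bar v^\top H\bar v+\varepsilon\sum_{i\in C_1^{[L-1]}}\beta_i\lambda(\phi_i^2)+\varepsilon\eta\sum_{\text{other hidden copies }i}\beta_i\nu(\phi_i^2).\tag{9}$$
If the shares are nonnegative, every term is nonnegative.

*Step 5: local minimality.* Now let the replica $\tilde\theta$ be a positive splitting. Let $\mathcal M$ be the set of all replicas of $\theta$ with the same classes. It is the affine space defined by (F) and $\tilde b_i=b_k$. By Lemma 5, all its points are critical and have loss $R(\theta)$.

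If (9) vanishes, then $\bar v=0$ and all $\phi_i=0$, so all $\tilde u_i=0$. By (1) and the linear independence of $1,f_1,f_2,\dots$ in each layer, we get $c_i=0$ and $\sum_{j\in C_s}V_{ij}=0$ for all $i$ and $s$. Thus $v$ is parallel to $\mathcal M$.

So the Hessian is positive definite on the directions orthogonal to $\mathcal M$. By continuity, this remains true throughout a ball centred at $\tilde\theta$. Join any point of this ball to its orthogonal projection onto $\mathcal M$. The segment stays in the ball. Along it, $R$ is convex and has zero derivative at the projection. Hence $R\ge R(\theta)$ on the ball. ∎

### Proof of Lemma 7

Consider a nonconstant wide neuron $P=\tanh\tilde h$ in layer $l$. Faithfulness gives $P\in A_l$ and $\tilde h=w^\top f^{[l-1]}+\text{const}$.

If $w$ were outside the $\mathbb Q$-span of the rows of $W^{[l]}$, then Lemma 4, applied with this neuron added, would contradict $P\in A_l$. Hence $\tilde h=\sum_k\rho_kh_k^{[l]}+\text{const}$ with rational $\rho_k$. For a common denominator $N$ and a constant $C>0$,
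$$\Big(\frac{1+P}{1-P}\Big)^N=C\prod_k\Big(\frac{1+f_k}{1-f_k}\Big)^{N\rho_k}.$$

The polynomials $1\pm P$ are irreducible and not proportional. By unique factorization, exactly one $\rho_k$ is nonzero, it equals $\pm1$, and
$$1+P=c_1(1+\rho_kf_k),\qquad 1-P=c_2(1-\rho_kf_k).$$
Adding these identities gives $c_1=c_2=1$. Thus $P=\pm f_k$ and $\tilde h=\pm h_k$.

After sign changes, each wide preactivation is therefore constant or equal to some $h_k$. Every $k$ occurs, because $\tilde A_l=A_l$. Comparing the coefficients of $f_s^{[l-1]}$ in these preactivations, and in $\tilde F=F$, gives (F). ∎

### Proof of Theorem 3

Consider the monomial
$$\mathfrak m=x_1^2\prod_{l=1}^{L-2}\big(f_1^{[l]}f_2^{[l]}\big)^2 .$$
Let $\lambda_0(P)$ be the coefficient of $\mathfrak m$ in $P$, and let $\Lambda(P)$ be the coefficient of $(f_1^{[L-1]})^3\mathfrak m$. By (P1), $\Lambda$ vanishes on $\Phi_L$, so Lemma 5 applies. By Lemma 7, it suffices to consider replicas, and these are all critical.

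*Step 1: the Hessian at any replica.* For $i\in C_1^{[L-1]}$, let $w_i=\tilde W^{[L]}_{1i}$. These numbers sum to $w=W^{[L]}_{11}\ne0$. Put
$$U=w^{-1}\sum_iw_i\tilde u_i=w^{-1}\partial_1\dot{\tilde F}.$$
In the wide version of (2), only the terms $\tilde\omega_i\tilde u_i^2$ with $i\in C_1^{[L-1]}$ contain $(f_1^{[L-1]})^3$. Hence
$$v^\top\tilde Hv=\mathbb E_S\dot{\tilde F}^2+2\varepsilon w\,\lambda_0(U^2)+2\varepsilon\sum_iw_i\,\lambda_0\big((\tilde u_i-U)^2\big).\tag{10}$$
The first two terms are a quadratic form in $\dot{\tilde F}\in\Phi_L$, and this form does not depend on the replica. Fix $\varepsilon$ so small that it is positive definite.

*Step 2: the last sum vanishes if $K\not\ge K^\pm$.* Each $\tilde u_i-U$ lies in $E_1^{[L-1]}$. If $K_{L-1}=0$, this space is zero. Otherwise $K_j\le1$ for some $j\le L-2$. By Lemma 1, all the spaces $E^{[j]}_s$ then vanish, except possibly for one index $s=s_*$.

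Apply (4) inductively from layer $j+1$ upward, and note that $A_l$ does not involve $x_1$ for $l\ge1$. For every $\phi\in E_k^{[l]}$ with $l>j$, we find that the coefficient $\phi^1$ of $x_1$ involves no variable of layer $j$ other than $f^{[j]}_{s_*}$. If $s_*=0$, it involves none.

The coefficient of $x_1^2$ in $\phi^2$ is $(\phi^1)^2$, whereas $\mathfrak m$ contains two variables of layer $j$. So $\lambda_0(\phi^2)=0$, and (10) is nonnegative.

*Step 3: $H^{(2)}\ne0$.* At $\theta$, we have $v^\top H^{(2)}v=2\varepsilon w\,\lambda_0\big((u_1^{[L-1]})^2\big)$. If $L=2$, the direction $V_{11}^{[1]}=1$ gives the value $2\varepsilon w\neq0$.

If $L\ge3$, take $V^{[1]}_{11}=V^{[1]}_{21}=1$ and all other entries zero, and expand $u_1^{[L-1]}$ over paths. A pair of paths contributes to $\mathfrak m$ exactly when, in each layer $1,\dots,L-2$, one path visits neuron $1$ and the other visits neuron $2$. Thus
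$$\lambda_0\big((u_1^{[L-1]})^2\big)=2W^{[L-1]}_{11}W^{[L-1]}_{12}\prod_{l=2}^{L-2}\big(W^{[l]}_{11}W^{[l]}_{22}+W^{[l]}_{12}W^{[l]}_{21}\big).$$
This is nonzero because $\theta$ is generic. Theorem 1(a) and Lemma 2 now give the required critical embedding for every $K\ge K^\pm$. ∎

### Proof of Theorem 4

Along a line $\tilde\theta+tv$, formula (1) and $\sigma'=1-\sigma^2$ express the $t$-derivative of each wide neuron as a polynomial in $t$, the inputs and the wide neurons. Its degree in the inputs and neurons is at most $2L-1$. So the $j$-th derivative of the output has degree at most $1+2Lj$ in these variables, whatever the width. If $\tilde\theta$ is faithful, then at $t=0$ each wide neuron is an affine function of the narrow neurons.

Let $\mathcal P$ be the sum of $\mathcal P_0$ and the polynomials of total degree at most $1+2Lr$. Apply Lemma 5 with $\Lambda=0$, and put $\Delta_v=F_{\tilde\theta+v}-F$. All derivatives of $v\mapsto\mu(\Delta_v)$ of order at most $r$ vanish at $0$. Hence
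$$R(\tilde\theta+v)-R(\theta)=\mu(\Delta_v)+\tfrac12\mathbb E_S\Delta_v^2\ge-O(\|v\|^{r+1}).$$
Since $r\ge2$, the Hessian at $\tilde\theta$ has no negative eigenvalue. ∎

## References

[1] Y. Zhang, Y. Li, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding Principle: a hierarchical structure of loss landscape of deep neural networks. arXiv:2111.15527, 2021.

[2] T. Chen, I. Goodfellow, J. Shlens. Net2Net: accelerating learning via knowledge transfer. ICLR, 2016.

[3] Q. Liu, L. Wu, D. Wang. Splitting steepest descent for growing neural architectures. NeurIPS, 2019.

[4] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[5] K. Fukumizu, S. Yamaguchi, Y. Mototake, M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. NeurIPS, 2019.

[6] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML, 2021.

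[7] H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486, 2018.

[8] T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

[9] L. Wu, M. Ye, Q. Lei, J. D. Lee, Q. Liu. Steepest descent neural architecture optimization: escaping local optimum with signed neural splitting. arXiv:2003.10392, 2020.

[10] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

[11] L. Zhang, Y. Zhang, T. Luo. Uncovering critical sets of deep neural networks via sample-independent critical lifting. arXiv:2505.13582, 2025.

[12] N. Nisan. Lower bounds for non-commutative computation. STOC, 1991.

[13] A. Sanpera, D. Bruß, M. Lewenstein. Schmidt-number witnesses and bound entanglement. *Physical Review A* 63, 2001.

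[14] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
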